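# A short proof of asymptotic linearity for the undersmoothed regimen-response curve estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regimen-response curve gives the mean outcome under a treatment rule within strata of baseline covariates. Ertefaie, Duttweiler, Johnson and van der Laan (2023) estimate it by kernel smoothing an inverse probability weighted highly adaptive lasso fit, and show that undersmoothing makes the estimator asymptotically linear. We give a shorter proof, for both shrinking and fixed bandwidths. First, the lasso optimality condition shows that one small active score forces all scores to be small. Second, an exact identity writes the estimator as a kernel average of independent variables, plus three scores and one noise term. When the lasso is computed over the whole variation ball, the proof needs no convergence rate and no basis approximation assumption. A supplementary argument covers weights fitted with knots at the observations.

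## 1. Introduction

Dynamic marginal structural models describe how a mean outcome varies over a class of treatment rules (Murphy et al., 2001). They are usually fitted by inverse probability weighting. When the weights are learned nonparametrically, their bias can dominate the sampling error, and undersmoothing is one remedy. For the highly adaptive lasso, van der Laan, Benkeser and Cai (2023) proposed raising the $L_1$ bound until some active basis function has a small score. Ertefaie, Hejazi and van der Laan (2023) applied this criterion to propensity scores.

Ertefaie, Duttweiler, Johnson and van der Laan (2023), henceforth EDJV, extended the approach to a conditional value function under censoring. Their main result is an asymptotically linear expansion for a shrinking bandwidth (their Theorem 4.2), with a Gaussian process version for a fixed bandwidth (their Theorem 4.3). Theirs is the only proof we know. It uses a rate theorem for the weighted lasso, bracketing entropy bounds, projections onto the active basis functions, and a series of expansions around the true nuisance functions.

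Our argument combines known ideas. Comparing a weighted estimator with the augmented estimator of Robins, Rotnitzky and Zhao (1994), evaluated at the true regression, is standard for balancing weights (Hirshberg and Wager, 2021). Ben-Michael et al. (2021) discuss balance over variation balls, and Fan et al. (2022) study kernel averages of augmented outcomes. Qiu, Luedtke and Carone (2021) obtain efficient plug-in estimators by perturbing a fit inside a variation ball. García Meixide et al. (2026) bound the scores of highly adaptive estimators through their optimality conditions.

Our contribution is to put these ideas together as follows.

- We bound the scores in all directions of bounded variation at once. A direction may then depend on the fitted functions, so there is no need to expand it around the truth.
- We replace the expansions by one identity, in which no product of estimation errors occurs.
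- We deduce the required consistency of the weights from the same score bound.

Appendices A–D contain the whole proof for the lasso over the variation ball. Appendix E treats weights fitted with observed knots, under the further inputs that EDJV use. No result of EDJV is invoked. Section 4 records the conditions that their statements leave implicit, including one for losses pooled over a continuum of rules.

## 2. Preliminaries

### 2.1. Notation and formulation

The covariates are $W=(S,V)\in[0,\tau]^p$, with $S\in\mathbb R^q$ and $V\in\mathcal V\subset\mathbb R^r$. The treatment $A$ is binary, $T$ is a failure time and $C$ is a censoring time. We observe $n$ independent copies of $(W,A,Y,\Delta)\sim P_0$, where $Y=\min(T,C)$ and $\Delta=I(T<C)$. The empirical measure is $P_n$, and $\|f\|_n^2=P_nf^2$.

Fix a time $t$ and a rule $d=d^\theta=I(S^\top\theta>0)$, with potential outcome $T^\theta$. We suppress $\theta$ and write
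$$
Z=I(Y>t),\qquad \Delta^c=\Delta+(1-\Delta)Z,\qquad R=\Delta^c I(A=d).
$$
The nuisance functions are $Q_0=\Pr(T^\theta>t\mid W)$, $\pi_0=\Pr(A=1\mid W)$ and
$$
G_0^a=d\pi_0+(1-d)(1-\pi_0),\qquad G_0^c=\Pr(\Delta^c=1\mid A,W),\qquad G_0=G_0^aG_0^c .
$$
The target is $\Psi_0(v)=E(Q_0\mid V=v)$.

For a kernel $K$ and bandwidth $h$, put
$$
k_v=K\{(V-v)/h\},\qquad \Psi_{0h}(v)=\frac{P_0k_v\Psi_0}{P_0k_v},\qquad \rho_n=(h^r/n)^{1/2}.
$$
We write $k=k_{v_0}$ at the point of interest $v_0$. The kernel is not divided by $h^r$, so its sample averages fluctuate on the scale $\rho_n$. From now on $c$ and $C$ denote positive constants.

### 2.2. Highly adaptive lasso

On a box in $\mathbb R^m$, let $\phi_u(x)=I(u\le x)$, with coordinatewise order. A càdlàg function has finite sectional variation norm exactly when
$$
f=\int\phi_u\,d\mu_f(u) \tag{1}
$$
for a finite signed measure $\mu_f$. The norm $\|f\|_*$ is then the total variation of $\mu_f$ (Gill, van der Laan and Wellner, 1995; Aistleitner and Dick, 2015). In particular $\|f\|_\infty\le\|f\|_*$.

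A highly adaptive lasso fit maximizes an empirical log-likelihood $L_n(\eta)$ over logits $\eta=\sum_j\beta_j\phi_{u_j}$ with $\sum_j|\beta_j|\le\lambda_n$. The bound $\lambda_n>0$ may depend on the data. Two dictionaries are in use.

- With *all knots*, every $u$ is allowed. This is optimization over the variation ball (Bibaut and van der Laan, 2019; Fang, Guntuboyina and Sen, 2021).
- With *observed knots*, $u$ must be a data point with some coordinates set to zero. This is the usual computational approximation.

Write $\dot L_n(f)$ for the derivative of $L_n$ at the fit in direction $f$. The undersmoothing criterion concerns the smallest active score,
$$
\varepsilon_n=\min_{j:\,\beta_j\ne0}|\dot L_n(\phi_{u_j})|. \tag{2}
$$
If no coefficient is active, the constraint is slack and all scores vanish. We then put $\varepsilon_n=0$.

## 3. Regimen-response curves with highly adaptive lasso

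### 3.1. The estimator

Let $\pi_n$ and $G_n^c$ be logistic highly adaptive lasso fits of $A$ on $W$ and of $\Delta^c$ on $(A,W)$, with either dictionary. Define $G_n^a$ and $G_n$ from them as in Section 2.1.

The curve is fitted over the variation ball in $(\vartheta,v)$ by maximizing
$$
\int P_n\left[\frac{\xi(\vartheta,V)R^\vartheta}{G_n^\vartheta}\Big\{Z\log\Psi(\vartheta,V)+(1-Z)\log\big(1-\Psi(\vartheta,V)\big)\Big\}\right]dF(\vartheta). \tag{3}
$$
Here superscripts refer to the rule $d^\vartheta$, $F$ is a distribution on rules, and $\xi$ is a bounded positive weight such as $\xi=1$. With $\Psi_n$ the fit at $\vartheta=\theta$, the estimator is
$$
\Psi_{nh}(v)=P_nk_v\Psi_n/P_nk_v .
$$

The three scores at the rule $\theta$ are
$$
\mathcal S^a(f)=P_nf(A-\pi_n),\qquad \mathcal S^c(f)=P_nf(\Delta^c-G_n^c),\qquad \mathcal S^\Psi(f)=P_nf\frac{R}{G_n}(Z-\Psi_n),
$$
for functions $f$ of $W$, of $(A,W)$ and of $V$, respectively. Let $\varepsilon_n^a,\varepsilon_n^c,\varepsilon_n^\Psi$ be the quantities (2) for the three fits. If $F(\{\theta\})=0$, we instead put $\varepsilon_n^\Psi=\sup_u|\mathcal S^\Psi(\phi_u)|$; see Remark 2.

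### 3.2. The challenge

Define the augmented outcome
$$
U=Q_0+\frac{R}{G_0}(Z-Q_0).
$$
Its conditional mean given $V$ is $\Psi_0$, so $P_nkU/P_nk$ is an ordinary kernel regression estimator of $\Psi_0(v_0)$. The task is therefore to prove
$$
P_nk(U-\Psi_n)=o_p(\rho_n). \tag{4}
$$

### 3.3. The intuition

Consider the two identities
$$
U-\Psi_n=\frac{R}{G_n}(Z-\Psi_n)-\Big(\frac{R}{G_n}-1\Big)(Q_0-\Psi_n)-R(Z-Q_0)\Big(\frac1{G_n}-\frac1{G_0}\Big),
$$
$$
\frac{R}{G_n}-1=\frac{2d-1}{G_n^a}(A-\pi_n)+\frac{I(A=d)}{G_n}(\Delta^c-G_n^c).
$$
In the first, the terms containing $1/G_n$ cancel. The second follows from $I(A=d)-G_n^a=(2d-1)(A-\pi_n)$. Multiplying by $k$ and averaging gives
$$
P_nk(U-\Psi_n)=\mathcal S^\Psi(k)-\mathcal S^a(f_n^a)-\mathcal S^c(f_n^c)-P_nkR(Z-Q_0)\Big(\frac1{G_n}-\frac1{G_0}\Big), \tag{5}
$$
where
$$
f_n^a=(2d-1)\,k\,\frac{Q_0-\Psi_n}{G_n^a},\qquad f_n^c=I(A=d)\,k\,\frac{Q_0-\Psi_n}{G_n}. \tag{6}
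$$

At a lasso optimum, the smallest active score is also the largest score in the whole dictionary. With all knots, undersmoothing therefore controls the first three terms of (5) as they stand. The last term is centered noise multiplied by the error in the weights, so consistency of the weights near $v_0$ makes it negligible.

## 4. Theoretical results

**Assumption 1 (Variation).** The functions $Q_0$, $\Psi_0$, $\pi_0$, $G_0^c$, $d$ and $1/\xi(\theta,\cdot)$ agree almost surely with càdlàg functions of finite sectional variation norm.

For the nuisance functions this is Assumption 1 of EDJV. The condition on $d$ comes from their Assumption 3(b) and Lemma A.2, which require finite variation of functions containing the factor $I(A=d)$.

**Assumption 2 (Identification).** We have $T=T^A$, $A\perp T^a\mid W$ for $a=0,1$, and $\Delta^c\perp T\mid A,W$. For some $\gamma>0$, $\gamma\le\pi_0\le1-\gamma$ and $G_0^c\ge\gamma$.

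Since $Z=I(T^\theta>t)$ when $R=1$, this assumption gives
$$
E\{R(Z-Q_0)\mid A,W\}=0,\qquad E(R/G_0\mid W)=1,\qquad E(U\mid V)=\Psi_0. \tag{7}
$$

**Assumption 3 (Undersmoothing).** The three $L_1$ bounds are $O_p(1)$, and $\varepsilon_n^a,\varepsilon_n^c,\varepsilon_n^\Psi$ are $o_p(\rho_n)$.

These are the score conditions in Lemmas A.1 and A.2 of EDJV. Their entropy arguments also require the $L_1$ bounds to stay bounded.

**Assumption 4 (Kernel).** The kernel is $K(x)=\prod_{l=1}^rK_1(x_l)$, where $K_1$ is right-continuous, integrable and of bounded variation, with $\int K_1=1$.

With all knots, nothing more is assumed about the fits. For observed knots, let $f_0^a,f_0^c$ be the directions (6) with each fit replaced by its true value.

**Assumption 5 (Observed knots only).** The $L_2(P_0)$ errors of $\pi_n$ and $G_n^c$ are $O_p(\delta_n)$. Each of $f_0^a,f_0^c$ is within $O_p(\delta_n')$, in $L_2(P_0)$, of a combination of dictionary functions whose coefficients have $L_1$ norm $O_p(1)$. One of the following holds:

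- (a) $\delta_n=\delta_n'=n^{-1/3}$;
- (b) $\delta_n,\delta_n'\ge n^{-1/3}$ and $\delta_n(\delta_n+\delta_n')=o(\rho_n)$.

Case (a) lists the inputs to EDJV's proof for a shrinking bandwidth. They are the rate quoted there for the weights, the approximation in their Assumption 3(b), and the coefficient bound assumed in the proof of their Lemma A.1. We have written the directions as they occur in the terms to be controlled, their displays (6) and (7). Case (b) covers their fixed-bandwidth condition $\delta_n'=n^{-1/4}$. It also allows logarithmic factors in the rates at their bandwidth $h=n^{-1/(r+2J)}$, $J>r$.

The efficient influence function of $\Psi_{0h}(v)$ is the one given by EDJV. After collecting terms, it reads
$$
D^*_{h,v}=\frac{k_v}{P_0k_v}\{U-\Psi_{0h}(v)\}.
$$

**Theorem 1 (Shrinking bandwidth).** *Let Assumptions 1–4 hold, and Assumption 5 if the weights use observed knots. For an integer $J\ge1$, suppose that*

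1. *$h\to0$ and $nh^r\to\infty$;*
2. *$\Psi_0$ is $C^J$ near $v_0$, and $V$ has a bounded density $p_V$ that is positive and $C^{J-1}$ near $v_0$;*
3. *$\int|x|^J|K_1(x)|\,dx<\infty$, and $\int x^jK_1(x)\,dx=0$ for $1\le j<J$.*

*Then*
$$
\Psi_{nh}(v_0)-\Psi_0(v_0)=(P_n-P_0)D^*_{h,v_0}+h^JB_h+o_p\{(nh^r)^{-1/2}\},
$$
*where $B_h$ is nonrandom and converges to*
$$
B_0=\frac{\int x^JK_1(x)\,dx}{p_V(v_0)}\sum_{l=1}^r\sum_{j=1}^J\frac{\partial_l^j\Psi_0(v_0)\,\partial_l^{J-j}p_V(v_0)}{j!\,(J-j)!}.
$$
*If also $nh^{r+2J}\to0$ and $h^rP_0(D^*_{h,v_0})^2\to\sigma^2$, then $(nh^r)^{1/2}\{\Psi_{nh}(v_0)-\Psi_0(v_0)\}$ converges in law to $N(0,\sigma^2)$.*

This is Theorem 4.2 of EDJV. Their bandwidth condition, $h\to0$ with $nh^{3r/2}\to\infty$, implies ours.

**Remark 1 (Bias and variance).** EDJV leave the conditions on $p_V$ implicit. They are needed for the kernel bias to have order $h^J$, whatever estimator is used. The bias constant displayed by EDJV is the case in which $p_V$ is constant near $v_0$. One may replace $B_h$ by $B_0$ whenever $nh^{r+2J}=O(1)$.

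The limit $\sigma^2$ exists if $\operatorname{var}(U\mid V=v)$ is continuous at $v_0$. Applying the theorem along subsequences shows that its existence is also necessary for a limit law.

**Theorem 2 (Fixed bandwidth).** *Fix $h$ and a set $\mathcal V_0\subset\mathcal V$ with $\inf_{v\in\mathcal V_0}|P_0k_v|>0$. Let Assumptions 1–4 hold. If the weights use observed knots, let Assumption 5 hold uniformly over $v_0\in\mathcal V_0$. Then*
$$
\sup_{v\in\mathcal V_0}\big|\Psi_{nh}(v)-\Psi_{0h}(v)-(P_n-P_0)D^*_{h,v}\big|=o_p(n^{-1/2}).
$$
*Moreover, $n^{1/2}(\Psi_{nh}-\Psi_{0h})$ converges weakly, for the supremum norm on $\mathcal V_0$, to a centered Gaussian process with covariance $P_0D^*_{h,v}D^*_{h,v'}$.*

The choices $\mathcal V_0=\{v_0\}$ and $\mathcal V_0=\mathcal V$ give the two assertions of Theorem 4.3 of EDJV.

**Remark 2 (Pooling over rules).** EDJV treat the derivative of the pooled criterion (3) as a score at the single rule $\theta$. Lemma 1 justifies this when $F(\{\theta\})>0$, which covers a single rule and any finite grid containing $\theta$.

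When $F(\{\theta\})=0$, we assume the score condition at $\theta$ and do not derive it from the pooled one. No such derivation is possible for arbitrary $F$. For example, if $d^\theta\equiv0$ while $d^\vartheta\equiv1$ for $F$-almost every $\vartheta$, then (3) uses no untreated outcome.

With all knots, our proof needs only $\mathcal S^\Psi(k_v)=o_p(\rho_n)$, at $v_0$ for Theorem 1 and uniformly in $v$ for Theorem 2. This is requirement (c) that EDJV list for their theorems in their Section 3.5.

## 5. Concluding remarks

### 5.1. Attaining the undersmoothing condition

With all knots, a small score results from any fixed bound $\lambda\ge\|\eta_0\|_*+c$, where $\eta_0$ is the true logit. This is in the spirit of Qiu, Luedtke and Carone (2021) and García Meixide et al. (2026).

For the treatment fit $\eta_n$, put $g=\eta_n-\eta_0$. Optimality against the feasible points $\eta_0\pm c\phi_u$ gives, for some $c'>0$,
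$$
c\sup_u|\mathcal S^a(\phi_u)|\le \mathcal S^a(g)\le P_n(A-\pi_0)g-c'\|g\|_n^2 .
$$
Lemma 3 with $w=1$ and $h=1$ shows that $\|g\|_n=o_p(1)$. A second application then gives $\varepsilon_n^a=o_p(n^{-1/2})$.

### 5.2. The range of bandwidths

Assumption 3 becomes more demanding as $h$ decreases, and we do not claim that it can be met whenever $nh^r\to\infty$. Appendix E.2 shows that, together with Assumption 5(a), it forces $nh^{3r}\to\infty$. This agrees with the restriction $J>r$ in Lemma A.1 of EDJV.

## Appendix A. Theoretical undersmoothing conditions

**Lemma 1.** *Every dictionary function $\phi$ satisfies $|\dot L_n(\phi)|\le\varepsilon_n$. Consequently, for each fit $\diamond\in\{a,c,\Psi\}$ that uses all knots,*
$$
|\mathcal S^\diamond(f)|\le C\varepsilon_n^\diamond\|f\|_*\quad\text{simultaneously for all } f. \tag{8}
$$

*Proof.* Let $\beta_j\ne0$. A small step in the direction $\pm\phi-\operatorname{sign}(\beta_j)\phi_{u_j}$ does not increase the $L_1$ norm. By optimality,
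$$
\pm\dot L_n(\phi)\le\operatorname{sign}(\beta_j)\dot L_n(\phi_{u_j}),
$$
which proves the first claim.

With all knots, integrating this bound in (1) gives $|\dot L_n(f)|\le\varepsilon_n\|f\|_*$. This is (8) for $a$ and $c$. The same integration gives (8) for $\Psi$ when $F(\{\theta\})=0$.

If $F(\{\theta\})>0$, differentiate (3) in the direction
$$
I(\theta_l\le\vartheta_l<\theta_l+s\text{ for all }l)\,f(v)/\xi(\theta,v).
$$
By Lemma 2(i), its norm is at most $2^q\|1/\xi(\theta,\cdot)\|_*\|f\|_*$. As $s\downarrow0$, the derivative tends to $F(\{\theta\})\mathcal S^\Psi(f)$ by dominated convergence. ∎

The constraint may instead be placed on $\Psi$ rather than its logit, provided the fit takes values in $(0,1)$. One then multiplies the last direction by $\Psi_n(1-\Psi_n)$ and obtains (8) with $C=O_p(1)$.

## Appendix B. Sectional variation norm

Both lemmas in this appendix are of a standard kind. We include their proofs for completeness.

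**Lemma 2.** *(i) $\|fg\|_*\le\|f\|_*\|g\|_*$. (ii) For $\varphi\in C^\infty(\mathbb R)$ and $M<\infty$, the norm $\|\varphi\circ f\|_*$ is bounded over $\|f\|_*\le M$.*

*Proof.* Since $\phi_u\phi_{u'}=\phi_{u\vee u'}$, the measure $\mu_{fg}$ is the image of $\mu_f\otimes\mu_g$ under the coordinatewise maximum. This proves (i), also for complex functions.

Now let $|g|\equiv1$, and represent $g^N$ by the maximum of $N$ knots. Split the integral into at most $N^m$ parts, according to which knot first attains each coordinate of the maximum. Once these at most $m$ knots are fixed, every other knot ranges over a box anchored at the origin. The $\mu_g$-mass of such a box is zero or a limit of values of $g$, so it has modulus at most one. Hence $\|g^N\|_*\le N^m\|g\|_*^m$.

Take $g=e^{ixf/N}$ with $N=\lfloor|x|\rfloor+1$. Part (i) gives $\|g\|_*\le e^M$, so $\|e^{ixf}\|_*\le(1+|x|)^me^{mM}$. Because $|f|\le M$, we may take $\varphi$ compactly supported. Fourier inversion then proves (ii). ∎

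The variation of $K_1$ and of $|K_1|$ is unchanged by translation and dilation. Thus $\|k_v\|_*$ and $\||k_v|\|_*$ are bounded uniformly in $v$ and $h$. Under Assumptions 1–4, Lemma 2 therefore shows that
$$
k_v,\ |k_v|,\ \pi_n,\ G_n^c,\ \Psi_n,\ 1/G_n^a,\ 1/G_0^a,\ 1/G_n,\ 1/G_0,\ f_n^a,\ f_n^c\quad\text{have norm }O_p(1). \tag{9}
$$
Here we identify functions that agree almost surely. For the reciprocals, we use a smooth function equal to $1/x$ above the relevant positive lower bound.

We use two facts from van der Vaart and Wellner (1996).

- The absolutely convex hull of the indicators of a Vapnik–Chervonenkis class, such as the orthants, has covering numbers satisfying
$$
\log N\{\epsilon,L_2(\nu)\}\le C\epsilon^{-\alpha}\quad\text{for some }\alpha<2, \tag{10}
$$
uniformly over probability measures $\nu$ (Theorems 2.6.4 and 2.6.9). On any finite set, this hull for the orthants coincides with the unit variation ball.
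- For a separable sub-Gaussian process, the expected largest increment over distances at most $\delta$ is at most $C\int_0^\delta\{\log N(\epsilon)\}^{1/2}d\epsilon$ (Corollary 2.2.8).

**Lemma 3.** *Let $X$ be $V$, $W$ or $(A,W)$, and let $e$ be a bounded function of an observation with $E(e\mid X)=0$. Let $w=w_n(V)$ be nonrandom and uniformly bounded, with $P_0w^2\asymp h^r$ and $nh^r\to\infty$. For any data-dependent functions $g_n(X)$ with $\|g_n\|_*=O_p(1)$,*
$$
P_nweg_n=O_p(\rho_n).
$$
*If also $\|wg_n\|_n^2=o_p(h^r)$, then $P_nweg_n=o_p(\rho_n)$.*

*Proof.* Condition on $X_1,\dots,X_n$, and let $\nu$ put mass proportional to $w_i^2=w(V_i)^2$ at $X_i$. By Hoeffding's inequality, the process
$$
\mathbb Z(g)=\Big(\sum_iw_i^2\Big)^{-1/2}\sum_iw_ie_ig(X_i)
$$
is sub-Gaussian for a multiple of the $L_2(\nu)$ metric. The two facts above give
$$
E\sup\{|\mathbb Z(g)|:\|g\|_*\le1,\ \nu g^2\le\delta^2\}\le C\delta^{1-\alpha/2}.
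$$
Now $P_nweg=(P_nw^2/n)^{1/2}\mathbb Z(g)$ and $\nu g^2=\|wg\|_n^2/P_nw^2$. Chebyshev's inequality gives $P_nw^2/P_0w^2\to1$ in probability. Taking $\delta=1$ proves the first claim, and letting $\delta\downarrow0$ proves the second. ∎

## Appendix C. Proof of Theorem 1: Shrinking bandwidth

In Appendices C and D the fits use all knots. By dominated convergence, $P_0k\sim h^rp_V(v_0)$ and $P_0k^2\asymp h^r$. Note also that $\rho_n/h^r=(nh^r)^{-1/2}\to0$.

### C.1. Negligibility of the terms in (5)

The three scores are $o_p(\rho_n)$ by (8), (9) and Assumption 3.

For the last term, put $g=\pi_n-\pi_0$. Lemma 3 and (8) give
$$
P_n|k|g^2=P_n|k|(A-\pi_0)g-\mathcal S^a(|k|g)=O_p(\rho_n)=o_p(h^r). \tag{11}
$$
The same calculation applies to $G_n^c-G_0^c$. Since $k$ is bounded and $1/(G_nG_0)$ is uniformly $O_p(1)$, it follows that
$$
\|k(1/G_n-1/G_0)\|_n^2=o_p(h^r).
$$
Apply Lemma 3 with $w=k$ and $e=R(Z-Q_0)$, which is centered by (7). The last term of (5) is then $o_p(\rho_n)$, and (4) follows.

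### C.2. The influence function

By (4),
$$
\Psi_{nh}(v_0)-\Psi_{0h}(v_0)=\frac{P_nk\{U-\Psi_{0h}(v_0)\}+o_p(\rho_n)}{P_nk}. \tag{12}
$$
The average in the numerator has mean zero by (7), and variance $O(\rho_n^2)$. The denominator is $P_0k\,\{1+o_p(1)\}$. Thus (12) equals $(P_n-P_0)D^*_{h,v_0}+o_p\{(nh^r)^{-1/2}\}$.

### C.3. Bias and normality

Put $b=\{\Psi_0-\Psi_0(v_0)\}p_V$. Then
$$
h^JB_h:=\Psi_{0h}(v_0)-\Psi_0(v_0)=\frac{\int K(x)b(v_0+hx)\,dx}{\int K(x)p_V(v_0+hx)\,dx}.
$$
Multiply the Taylor expansions of the two factors of $b$. This writes $b(v_0+x)$ as a polynomial of degree at most $J$ with no constant term, plus a remainder $o(|x|^J)$. Since $b$ is bounded, the remainder is at most $C|x|^J$ everywhere. Its contribution is therefore $o(h^J)$ by dominated convergence. The kernel annihilates every monomial of the polynomial except $x_1^J,\dots,x_r^J$, and their coefficients give $B_h\to B_0$.

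Finally, $(nh^r)^{1/2}(P_n-P_0)D^*_{h,v_0}$ is a sum of independent centered variables bounded by $C(nh^r)^{-1/2}$. Its variance is $h^rP_0(D^*_{h,v_0})^2$. The scaled bias vanishes when $nh^{r+2J}\to0$, so Lindeberg's theorem gives the normal limit. ∎

## Appendix D. Proof of Theorem 2: Fixed bandwidth

Here $\rho_n\asymp n^{-1/2}$. By (8) and (9), the scores in (5) are $o_p(n^{-1/2})$ uniformly in $v$. Replacing $|k|$ by $1$ in (11) gives $\|1/G_n-1/G_0\|_n=o_p(1)$. Now apply Lemma 3 with $w=1$ and $g_n=k_{v_n}(1/G_n-1/G_0)$, for arbitrary data-dependent points $v_n$. This proves (4) uniformly in $v$.

The functions $k_v$ and $D^*_{h,v}$ all have the form $b_1U+b_2$, with $b_1,b_2$ in a fixed variation ball. As $U$ is bounded, this class is bounded, pointwise measurable and satisfies (10). A bounded, pointwise measurable class with a finite uniform entropy integral is Donsker (van der Vaart and Wellner, 1996, Theorem 2.5.2).

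Hence the numerator of (12) is uniformly $O_p(n^{-1/2})$, and $P_nk_v/P_0k_v\to1$ uniformly in probability. This gives the expansion, and the Donsker property gives the Gaussian limit. ∎

## Appendix E. Proof of Theorems 1 and 2 with observed knots

Only (4) needs a new argument. Identity (5), the bounds (9) and inequality (8) for $\Psi$ remain valid.

### E.1. Empirical norms

The next lemma shows that the rates in Assumption 5 also hold in $\|\cdot\|_n$. Its proof is Maurey's sampling argument, as used by Schapire et al. (1998).

We need the relative Vapnik–Chervonenkis inequality, proved in Cortes, Greenberg and Mohri (2019). For a class of sets $B$ with growth function $\Pi$, it gives, with probability at least $1-1/n$,
$$
P_nB\le2P_0B+4n^{-1}\log\{4n\Pi(2n)\}\quad\text{for all }B. \tag{13}
$$

**Lemma 4.** *With probability tending to one, $P_ng^2\le C(P_0g^2+n^{-1}\log^3n)$ for all $g$ with $\|g\|_*\le1$.*

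*Proof.* Fix $s\in(0,1]$ and let $N=\lceil32s^{-2}\log(4n)\rceil$. By (1), $g$ is the mean of a random signed orthant indicator. By Hoeffding's inequality, some average $\hat g$ of $N$ such indicators satisfies $(P_0+P_n)(|\hat g-g|>s/4)\le1/n$.

The sets $\{|\hat g|>3s/4\}$, over all such averages, have $\Pi(2n)\le\{2(2n+1)^m\}^N$. So (13) gives, for all $g$,
$$
P_n(|g|>s)\le2P_0(|g|>s/2)+Cs^{-2}n^{-1}\log^2n.
$$
Multiply by $s^2$ and sum over the $O(\log n)$ dyadic values of $s$ in $[n^{-1/2},1]$. Smaller values of $|g|$ contribute at most $4/n$ to $P_ng^2$. ∎

### E.2. Case (a) of Assumption 5 implies case (b)

We must show that $n^{2/3}\rho_n\to\infty$. This is clear for fixed $h$. In the setting of Theorem 1, suppose that it fails. Then $\varepsilon_n^a=o_p(n^{-2/3})$ along a subsequence.

Sort the sample by the first coordinate of $V$, which has no ties. Fix $M>0$ and cut the sample into $N=\lceil Mn^{1/3}\rceil$ consecutive blocks $B$ of nearly equal size. On the sample, each block indicator is a signed sum of at most two dictionary functions. Lemma 1 gives
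$$
\sum_B|P_nI_B(A-\pi_0)|\le2N\varepsilon_n^a+\|\pi_n-\pi_0\|_n .
$$

Given the $W_i$, the left side has variance at most $1/n$ and mean at least $c(N/n)^{1/2}$. The bound on the mean follows from positivity and $E|\zeta|\ge(E\zeta^2)^{3/2}/(E\zeta^4)^{1/2}$, applied to each block sum $\zeta$. Therefore
$$
n^{1/3}\|\pi_n-\pi_0\|_n\ge cM^{1/2}-o_p(1)
$$
for every $M$. This contradicts case (a) and Lemma 4.

We may thus assume (b). In particular $\delta_n^2=o(\rho_n)=o(h^r)$, so Lemma 3 again shows that the last term of (5) is $o_p(\rho_n)$.

### E.3. Local error of the curve fit

Put $g=\Psi_n-\Psi_0$, $e_1=R(Z-\Psi_0)/G_0$ and $e_2=R/G_0-1$. By (7), both $e_1$ and $e_2$ are centered given $V$.

Replacing $G_n$ by $G_0$ in $\mathcal S^\Psi(|k|g)$ costs $O_p(\delta_n)\|kg\|_n$. Hence
$$
P_n|k|g^2=P_n|k|e_1g-P_n|k|e_2g^2-\mathcal S^\Psi(|k|g)+O_p(\delta_n)\|kg\|_n .
$$
The first three terms on the right are $O_p(\rho_n)$ by Lemma 3 and (8). Since $\|kg\|_n^2\le CP_n|k|g^2$, we obtain $\|kg\|_n^2=O_p(\rho_n)$. Consequently,
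$$
\|f_n^a-f_0^a\|_n^2+\|f_n^c-f_0^c\|_n^2=O_p(\rho_n). \tag{14}
$$

### E.4. The treatment and censoring scores

Let $f_\phi$ be the best $\|\cdot\|_n$-approximation to $f_0^a$ among dictionary combinations with coefficient norm at most $M$. It depends only on the $W_i$. For $M$ large, $\|f_0^a-f_\phi\|_n\le M\delta_n'$ with probability as close to one as we wish. With $e=A-\pi_0$,
$$
\mathcal S^a(f_n^a)=\mathcal S^a(f_\phi)-P_n(f_n^a-f_\phi)(\pi_n-\pi_0)+P_n(f_n^a-f_0^a)e+P_n(f_0^a-f_\phi)e .
$$
On that event, each term is $o_p(\rho_n)$:

- The first is at most $M\varepsilon_n^a$ in absolute value, by Lemma 1.
- The second is $O_p\{(\rho_n^{1/2}+\delta_n')\delta_n\}$, by Cauchy–Schwarz and (14).
- The third is covered by Lemma 3 and (14), because $f_n^a-f_0^a$ is $k$ times a function of norm $O_p(1)$.
- The fourth is centered given the $W_i$, with conditional standard deviation at most $Mn^{-1/2}\delta_n'$.

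The censoring score is handled in the same way, conditioning on the $(A_i,W_i)$. This proves (4), and hence Theorem 1.

For Theorem 2, use $1$ in place of $k$ when bounding $\Psi_n-\Psi_0$ in E.3. Then (14) and the bounds on the first two terms are uniform in $v$. Bound the last two terms together by Lemma 3, with $w=1$ and $g_n=f_n^a-f_\phi$ at an arbitrary data-dependent $v_n$. Thus (4) holds uniformly, and the rest of Appendix D applies unchanged. ∎
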